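\documentclass{article}
\usepackage{times,amsmath,amsfonts,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\fl}{fl}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Z}{\mathbb{Z}}

\title{The Cost of Bit-Exact Elastic Net Regularization\\ for Sparse Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much of the speedup from lazy elastic net updates
survives when the result must equal that of dense floating-point training, bit for bit.
Suppose there are $d$ features, at most $p$ nonzero features per example,
and $b$ bits in each significand.
We give a bit-exact algorithm with amortized time
$\Ot(p+\min\{d,\sqrt{p\,2^b}\})$ per example, and $\Ot(p)$ for $\ell_1$ regularization alone.
Under the strong exponential time hypothesis, the first bound is optimal
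for stochastic gradient descent (SGD) with arbitrary learning rates,
up to subpolynomial factors, at every logarithmic precision.
In particular, once $2^b\ge d^2/p$, no algorithm is polynomially faster
than updating every weight at every step.
Once $2^b\ge d^3/p^2$, the same is true for strictly decreasing learning rates,
and also for forward backward splitting (FoBoS).
The proof uses the learning rates to program the rounding errors of $\ell_2^2$ regularization,
so that the weights of absent features search for a satisfying assignment of a Boolean formula.
\end{abstract}

\section{Introduction}

When a linear model is trained on sparse data, each example involves a few weights,
but the regularizer acts on all of them.
Lazy algorithms postpone the regularization of a weight until it is needed,
and then apply the missed steps together.
Lipton and Elkan \cite{lipton} show how to do this in constant time for
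$\ell_2^2$ and elastic net regularization with varying learning rates.
The cost per example falls from $O(d)$ to $O(p)$.

Their formulas are identities over the real numbers.
On a computer, dense training rounds after every step, and a closed form skips these roundings.
Accordingly, their experiment finds the lazy and dense weights to be ``essentially identical.''
The natural improvement would be to make them identical.
A lazy algorithm could then replace a dense one without changing any stored result,
and the hash of a densely trained model could be checked at the sparse price.

We show how far this improvement can go.
For the $\ell_1$ regularizer, bit-exact training costs only polylogarithmic factors.
With an $\ell_2^2$ term, the worst-case cost per example of bit-exact SGD is
\[
p+\min\bigl\{d,\sqrt{p\,2^b}\bigr\}
\]
up to subpolynomial factors.
The upper bound is Theorem~\ref{thm:upper}.
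The lower bound, Theorem~\ref{thm:sgd}, assumes the strong exponential time hypothesis (SETH).
It applies to all algorithms, even those that see the data and learning rates in advance,
and it persists when an error of $d^{o(1)}$ units in the last place is allowed.
Theorems~\ref{thm:decreasing} and~\ref{thm:fobos} treat decreasing learning rates and FoBoS.
Theorem~\ref{thm:probe} rules out constant-time bit-exact updates with no hypothesis.

The hard instances are numerically benign.
Each feature occurs at most once, all nonzero weights stay within a factor of two of each other,
and there is no cancellation, underflow or overflow.

\section{Background and Definitions}

Training has $T$ steps.
Step $t$ supplies a learning rate $\eta_t>0$ and a labeled example $\boldsymbol{x}_t$
with at most $p$ nonzero features out of $d$, where $p\ge1$.
The notation $\Ot$ hides factors polynomial in $b$ and $\log d$.

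\subsection{Floating-Point Arithmetic}

We use binary floating-point numbers with $b$ significand bits and gradual underflow,
and write $M=2^b$.
The function $\fl$ rounds to nearest, with ties to even.
In the normal range its relative error is at most $1/M$.

The positive numbers divide into \emph{zones}: the normal intervals $[2^i,2^{i+1})$
and the subnormal range.
The numbers in a zone are consecutive multiples of a spacing $u$,
called an ulp, and are less than $Mu$.
In the zone $[M/2,M)$ they are exactly the integers.
As in the IEEE formats of single precision and above,
we take the number of zones to be $E=b^{O(1)}$
and the normal range to contain $[M^{-3},M^3]$.
We consider only runs without overflow.

\subsection{Dense Updates}

Dense training starts from $\boldsymbol{w}=0$.
At step $t$, a fixed routine computes the loss derivative $g_t$ in time $\Ot(p)$
from the example and the weights of its nonzero features.
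These weights are updated by
\[
w_j\gets\fl\bigl(w_j-\fl(\fl(\eta_tg_t)\,x_{tj})\bigr).
\]
The lower bounds require only that some label gives $g_t=-1$ or $g_t=-1/2$
when these weights are all zero.
This holds for the squared, hinge and logistic losses.

Then every weight is regularized.
Let $c=\fl(\eta_t\lambda_1)$ and $\gamma=\fl(\eta_t\lambda_2)$, and assume $\gamma\le1/2$.
Each weight keeps its sign, and its magnitude $w$ undergoes two substeps.
The $\ell_1$ substep is $w\gets\fl([w-c]_+)$.
The $\ell_2^2$ substep is one of
\begin{align}
w&\gets\fl\bigl(w-\fl(\gamma w)\bigr),\label{eq:sgd}\\
w&\gets\fl\bigl(\fl(1-\gamma)\cdot w\bigr),\label{eq:product}\\
w&\gets\fl\bigl(w/\fl(1+\gamma)\bigr).\label{eq:fobos}
\end{align}
These are the three ways in which the step is written in \cite{lipton}.
We call them \emph{SGD}, \emph{factored SGD} and \emph{FoBoS}.
Our results hold for either order of the two substeps.

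An algorithm is \emph{bit-exact} if it outputs the list of nonzero final weights of dense training.
It may compute them by any method.

\subsection{The Strong Exponential Time Hypothesis}

SETH \cite{ip} states that for every $\zeta>0$ there is a $k$ such that
satisfiability of $k$-CNF formulas in $N$ variables cannot be decided in time $O(2^{(1-\zeta)N})$.
Our reductions are deterministic, so the randomized form of SETH
gives the same bounds for randomized algorithms.

\section{Bit-Exact Lazy Updates}

Every substep has the form $w\gets\fl([w-z(w)]_+)$, with $z$ nonnegative and nondecreasing.
For the $\ell_1$ substep, $z$ is constant.
An $\ell_2^2$ substep has a \emph{rate} $\rho\le1/2$.
In Equation~(\ref{eq:sgd}), $\rho=\gamma$ and $z(w)=\fl(\rho w)$.
In Equations~(\ref{eq:product}) and~(\ref{eq:fobos}), $z(w)=\rho w$,
with $\rho=1-\fl(1-\gamma)$ and $\rho=1-1/\fl(1+\gamma)$ respectively.
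In all three cases $|z(w)-\rho w|\le u/2$, where $u$ is the spacing at $w$.

Each substep preserves order within a zone.
This needs checking only for Equation~(\ref{eq:sgd}), where we must show $z(w+u)-z(w)\le u$.
If the spacing below the zone is at most $u/2$, both products lie below the zone
and have rounding error at most $u/4$.
The difference is then at most $\rho u+u/2\le u$.
Otherwise $u$ is the smallest spacing, and the difference is a multiple of $u$
that is at most $3u/2$.

Define the \emph{key} of $w$ to be the integer $w/u$.
Define its \emph{class} to be the set containing $z(w)/u$ among the intervals
$(i-\frac12,i+\frac12)$ and the points $\{i+\frac12\}$, for $i\in\Z$.
If $w$ stays in its zone, its new key is $(w-z(w))/u$ rounded to the nearest integer,
with ties to even.
So all keys in an interval class move by the same amount.
In a point class, keys of equal parity move by the same amount, and all become even.

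We store the keys of each zone, with repetitions, at the leaves of a balanced search tree.
Each node holds a pending additive shift, its least and greatest keys,
and its numbers of odd and even keys.
A dictionary gives the sign and leaf of each nonzero weight.
Reading, inserting or deleting a weight, and shifting a subtree, each take time $\Ot(1)$.
Algorithm~\ref{alg} performs a substep.

\begin{algorithm}[t]
\caption{One bit-exact regularization substep}\label{alg}
\begin{algorithmic}
\For{each zone}
  \While{its least weight would leave the zone}
    \State Delete this weight and set aside its updated value
  \EndWhile
  \State \Call{Visit}{root}, if the tree is nonempty
\EndFor
\State Insert the nonzero values set aside into their new zones
\Procedure{Visit}{$v$}
  \If{the extreme keys below $v$ share a class, and either\\
  \hspace{4em}it is an interval or all keys below $v$ have equal parity}
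    \State Apply the common shift to $v$
  \Else
    \State Push down the pending shift, visit both children, and refresh $v$
  \EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For SGD, factored SGD and FoBoS, bit-exact elastic net training can be done online in total time
\[
\Ot\Bigl(T\bigl(p+\min\{d,\sqrt{p\,2^b}\}\bigr)\Bigr).
\]
If $\lambda_2=0$, the total time is $\Ot(Tp)$.
\end{theorem}

\begin{proof}
The weights that leave a zone form a prefix, the others keep their order,
and class is monotone in the key.
Hence Algorithm~\ref{alg} is correct.
The loss updates write at most $pT$ weights.
After each write, a weight changes zone at most $E$ times before it is written again.
So there are $\Ot(pT)$ reads, insertions and deletions.

Call two adjacent leaves a \emph{cut} if their classes differ.
Call them a \emph{tie} if they share a point class and differ in parity.
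Every node at which \textsc{Visit} recurses has a cut or tie below it.
Apart from $\Ot(1)$ per step, the cost of \textsc{Visit} is therefore $\Ot(1)$ per cut or tie.

Consider the number of adjacent pairs that differ in parity.
A tie lowers it by one, a cut raises it by at most one,
and other pairs keep their status.
An insertion or deletion raises it by at most two.
So the total number of ties is at most the number of cuts plus $\Ot(pT)$.

There are no cuts in an $\ell_1$ substep, and none at all if $\lambda_2=0$.
An $\ell_2^2$ substep has at most $d$ cuts.
It also has $O(\rho M+1)$ cuts per zone, because $0\le z(w)/u\le\rho M+\frac12$.
Put $\rho_*=\sqrt{p/M}$.
The substeps with $\rho\le\rho_*$ contribute $\Ot(T\sqrt{pM})$ cuts.

Now let $\rho>\rho_*$.
For all but at most one cut per zone, the larger weight $w$ has $z(w)/u>\frac12$.
This weight decreases by at least $u$, and by at least $z(w)-u/2\ge\rho w-u$.
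Averaging, it decreases by at least $\rho_*w/2$.
The ratio of any two positive floating-point numbers is at most $2^{E+b}$,
so this happens $O((E+b)/\rho_*)$ times per write.
These substeps contribute $\Ot(T+pT/\rho_*)=\Ot(T\sqrt{pM})$ cuts.
\end{proof}

\section{Prior Work}

Delayed regularization goes back to Carpenter \cite{carpenter},
Langford \emph{et al.}\ \cite{langford}, and Duchi and Singer \cite{duchi}.
For $\ell_2^2$ alone, Pegasos \cite{pegasos} keeps a common scale factor.
Lipton and Elkan \cite{lipton} handle elastic net by caching partial products and sums.
Kone\v{c}n\'y \emph{et al.}\ \cite{konecny} and Liu and Hsieh \cite{liu}
give closed forms for variance-reduced methods.
All these formulas are derived in real arithmetic.
We know of no published algorithm or lower bound for the bit-exact problem.

Baier \emph{et al.}\ \cite{baier} and Lefaucheux \emph{et al.}\ \cite{lefaucheux}
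prove hardness of reachability for linear dynamical systems with rounding.
Their constructions use interacting coordinates and long or unbounded trajectories.
Here the coordinates do not interact, each step is a rounded scalar contraction,
and the question is the exponent of a polynomial running time.
Reproducible summation \cite{ahrens} takes a different route to identical outputs:
it redefines the operation so that order does not matter.

Foerster \cite{foerster} and Murphy \cite{murphy} showed that rounding lets
nominally linear floating-point operations perform nonlinear computation.
Our reduction splits the variables of a formula as Williams does \cite{williams05}.
Chinese remaindering is used to shorten instances in \cite{williams18,chen}.
The tree technique in Algorithm~\ref{alg}, which recurses until an update is uniform
and charges the work to a potential, is folklore.

\section{A Matching Lower Bound for SGD}

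We first turn satisfiability into a question about congruences.
We then show that rounding errors can answer it,
and finally choose learning rates that produce these errors.
Throughout, $\lambda_2=1$ and $\lambda_1$ is any floating-point number in $[0,1]$.
All learning rates will be below $1/2$, and all nonzero weights will be integers in $[0.6M,0.9M]$.
The $\ell_1$ substep therefore changes nothing, and we ignore it.

\subsection{From Formulas to Congruences}

A \emph{congruence instance} consists of a power of two $G\ge16$, a multiple $D$ of $G$, and
\begin{itemize}
\item $n$ integer \emph{labels} $H\in[D,1.1D]$, each with $H\equiv1\pmod G$;
\item $Y\ge1$ lists, each of at most $G$ congruences $h\bmod q$,
where $5\le q\le G/2$ and $q$ divides $D$.
\end{itemize}
A label is \emph{free} if there is a list in which it satisfies no congruence.

\begin{lemma}\label{lem:sat}
Fix $k$.
Given a $k$-CNF formula in $N=N_1+N_2$ variables, with $N$ large and $N_1\ge1$,
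we can build a congruence instance with
\[
n=2^{N_1},\qquad Y=2^{N_2},\qquad G=N^{O(1)},\qquad D\le2^{N_1+o(N)}
\]
in time $(n+Y)N^{O(1)}$.
It has a free label if and only if the formula is satisfiable.
\end{lemma}

\begin{proof}
Let $x$ range over assignments to the first $N_1$ variables, and $y$ over assignments to the rest.
Divide $x$ into $\lceil N_1/a\rceil$ blocks of at most $a=\lceil\log_2N\rceil$ bits.
There are $(1+o(1))2^a/(a\ln2)$ primes in $(2^a,2^{a+1})$,
so each block can be given its own.
Their product $\Pi$ is at most $2^{N_1+o(N)}$.
Let $X(x)\in[0,\Pi)$ be congruent, modulo each prime, to the binary value of its block.

For a clause, let $q$ be the product of the primes of the blocks it meets,
or the first prime if it meets none.
Then $5\le q\le(4N)^k$, and $X(x)\bmod q$ determines whether $x$ makes a literal of the clause true.
Call a residue bad if it encodes block values that make no literal true.
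The list for $y$ contains the bad residues of all clauses in which $y$ makes no literal true.
It has length $N^{O(1)}$.
The pair $(x,y)$ satisfies the formula exactly when $X(x)$ satisfies no congruence in this list.

Let $G\ge16$ be the least power of two that bounds all list lengths and twice every modulus.
Set $D=10G\Pi$ and $H(x)=G(X(x)+10\Pi)+1$.
Each $q$ is odd and divides $\Pi$, so $X(x)\equiv h$ is equivalent to $H(x)\equiv Gh+1$ modulo $q$.
Rewrite the lists accordingly.
\end{proof}

\subsection{Computing with Rounding Errors}

Fix a congruence instance and an integer $K\ge40$.
We give each label $H$ one weight, which we write as
\[
w=A+HQ+L.
\]
The rational numbers $A$ and $Q$ are common to all weights and known to the reduction.
The \emph{offset} $L$ is the working memory of the weight.

An \emph{instruction} is a rational number $f$ modulo $1$.
One or more training steps \emph{execute} $f$ if there are
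$F\equiv f\pmod1$, an integer $\nu$, and $0<\rho\le1/(5G^2K)$, all common to the weights,
such that each weight decreases by $\nu+r$, where
\begin{equation}\label{eq:execute}
r\text{ is an integer nearest to }FH+\rho(L+e)\text{ for some }|e|\le5.
\end{equation}
The error $e$ and the resolution of ties may depend on the weight.
We account for the decrease by
\[
A\gets A-\nu,\qquad Q\gets Q-F,\qquad L\gets L+FH-r.
\]

\begin{lemma}\label{lem:program}
From the lists alone we can write down a program of at most $7YKG$ instructions,
each a multiple of $1/D$, with the following property.
If $|L|\le5$ initially, then $|L|+5\le2GK$ after any prefix has been executed.
At the end, $L\ge K-5$ if $H$ is free, and $L\le20$ otherwise.
\end{lemma}

\begin{proof}
We verify the bound on $|L|$ by induction along the program.
While it holds, $|\rho(L+e)|<1/(2G)$.
Write $s(y)$ for $y$ minus its nearest integer.
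If $fH$ is at distance at least $1/(2G)$ from $\Z+\frac12$,
then instruction $f$ adds exactly $s(fH)$ to $L$.
We use three short sequences of instructions.

\emph{Shift.}
Since $H\equiv1\pmod4$, the instruction $\pm\frac14$ adds $\pm\frac14$.

\emph{Test.}
Given $h\bmod q$, choose multiples $\phi_1,\phi_2$ of $1/G$ such that
\[
\alpha_1=\tfrac12-\tfrac hq-\phi_1
\quad\text{and}\quad
\alpha_2=\tfrac hq+\phi_2-\tfrac12
\]
lie in $[\frac1{4q},\frac3{4q}]$.
This is possible because $G\ge2q$.
Issue the instructions
\[
\tfrac1q+\phi_1,\qquad-\tfrac1q-\phi_2,\qquad\phi_2-\phi_1.
\]
Let $y\in\{0,\frac1q,\dots,\frac{q-1}q\}$ be the fractional part of $(H-h)/q$.
Since $H\equiv1\pmod G$, the three values of $fH$ modulo $1$ are
\[
y+\tfrac12-\alpha_1,\qquad-y-\tfrac12-\alpha_2,\qquad\alpha_1+\alpha_2.
\]
The third is at most $0.3$, and all three are at distance at least
$1/(4q)\ge1/(2G)$ from $\Z+\frac12$.
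If $y=0$, the total added to $L$ is
\[
(\tfrac12-\alpha_1)+(\tfrac12-\alpha_2)+(\alpha_1+\alpha_2)=1.
\]
Otherwise it is
\[
(y-\tfrac12-\alpha_1)+(\tfrac12-y-\alpha_2)+(\alpha_1+\alpha_2)=0.
\]
So the test adds the indicator of $H\equiv h\pmod q$.
Negating its instructions subtracts the indicator.

\emph{Lift.}
Issue $\frac12,\frac14,\frac14$.
For the first instruction $FH\in\Z+\frac12$, so the sign of $L+e$ decides the rounding.
It adds $-\frac12$ if $L>5$, adds $\frac12$ if $L<-5$, and adds one of the two otherwise.
The whole lift therefore adds $0$ if $L>5$, adds $1$ if $L<-5$, and adds $0$ or $1$ otherwise.

The program begins with $60$ shifts, which bring $L$ into $[10,20]$.
It then has one round for each list.
Let $v$ be the number of congruences in the list that $H$ satisfies.
The round adds $Kv$ by tests, subtracts $K$ by shifts, performs $K$ lifts,
adds $K$ by shifts, and subtracts $Kv$ by negated tests.

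Suppose a round starts with offset $L\in[10,K+6]$.
The lifts start from $L+K(v-1)$.
If $v\ge1$, this exceeds $5$, so the round leaves $L$ unchanged.
If $v=0$, the lifts take $L-K$ to a value in $[\max\{L-K,-5\},6]$.
The round then ends in $[\max\{L,K-5\},K+6]$.
This preserves the assumption on $L$ and proves the claim about the final offset.

At all times $|L|\le KG+K+8$, so $|L|+5\le2GK$.
The number of instructions is at most $60+YK(6G+11)\le7YKG$.
\end{proof}

\subsection{From Programs to Running Time}

To \emph{load} a weight with a target value $V\in[0.6M,0.9M]$, we present its feature for the first time,
in an example whose other nonzero features are also new.
We choose the label of the example so that $g_t\in\{-1,-\frac12\}$,
and use the feature value $\fl(V/|\eta_tg_t|)$.
Only two roundings affect the result, so the loss update puts the weight within $2$ of $V$.
Loading $n$ weights takes $\lceil n/p\rceil$ steps.
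All later examples will have no nonzero features.
Put
\[
R=\lceil n/p\rceil+7YKG^2.
\]
Then $R$ bounds the number of loading steps plus instructions, and it bounds $|L|$.
Any $0<\rho\le1/R$ is small enough for Equation~(\ref{eq:execute}).

A class of training runs has \emph{overhead} $\kappa\in\{1,2\}$ if the following holds
whenever $n\le d$ and $M\ge10^7DR^\kappa$.
In time $\Ot(n+R)$ we can construct a run in the class, together with its final $A$ and $Q$.
This run has at most $2R$ steps, loads the weights with $|L|\le5$,
and executes the program of Lemma~\ref{lem:program}.

For the lower bounds, fix rationals $0\le\sigma<1$ and $\beta>\sigma$, and let
\[
p=\lceil d^\sigma\rceil,\qquad b=\lceil\beta\log_2d\rceil.
\]
When $\beta\le\sigma$ or $\sigma=1$, Theorem~\ref{thm:upper} already matches the size of the input.
Call a class of runs \emph{$\mu$-hard} if, for all rational $0\le\theta<\mu-\sigma$ and $\epsilon>0$,
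no algorithm with time $O(Td^{\mu-\theta-\epsilon})$ finds every final weight to within $d^\theta$ ulps.
In particular, no bit-exact algorithm takes amortized time $O(d^{\mu-\epsilon})$ per example.

\begin{lemma}\label{lem:time}
Under SETH, a class with overhead $\kappa$ is $\mu$-hard for
\[
\mu=\min\Bigl\{1,\frac{\beta+\kappa\sigma}{1+\kappa}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Suppose an algorithm exists for some $\theta$ and $\epsilon$.
Choose a rational $0<\delta<\min\{\epsilon,\mu-\sigma-\theta\}$,
and put $\chi=2\mu-\sigma-\theta-2\delta$.
Given a $k$-CNF formula in $N$ variables, take
\[
d=2^{\lceil N/\chi\rceil},\qquad
N_1=\lfloor(\mu-\delta)\log_2d\rfloor,\qquad
K=2\lceil d^\theta\rceil+40.
\]
Lemma~\ref{lem:sat} gives $n\le d^{\mu-\delta}$, $G=d^{o(1)}$, and
\[
D\le d^{\mu-\delta+o(1)},\qquad
Y=d^{\mu-\sigma-\theta-\delta+o(1)},\qquad
R=d^{\mu-\sigma-\delta+o(1)}.
\]
Thus $DR^\kappa\le d^{\beta-2\delta+o(1)}$, and for large $N$ we can construct the run.

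Apply the algorithm, and subtract $A+HQ$ from the output for each label $H$.
One ulp equals $1$.
By Lemma~\ref{lem:program}, the result is at least $d^\theta+35$ if $H$ is free,
and at most $d^\theta+20$ otherwise.
This decides satisfiability.

The algorithm takes time $O(Rd^{\mu-\theta-\epsilon})=d^{\chi+\delta-\epsilon+o(1)}$.
The remaining work takes time $d^{\mu-\delta+o(1)}$.
Both exponents are below $\chi$ by amounts independent of $k$.
Since $d^\chi=O(2^N)$, this contradicts SETH.
\end{proof}

\subsection{Elastic Net with Varying Learning Rate}

For SGD, one training step executes one instruction.
The resulting exponent is that of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:sgd}
Under SETH, SGD is $\mu$-hard for $\mu=\min\{1,(\beta+\sigma)/2\}$.
Thus bit-exact training requires time $\min\{d,\sqrt{p\,2^b}\}^{1-o(1)}$ per example.
\end{theorem}

\begin{proof}
We show that the overhead is $1$.
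Keep $A=0$, and start from $Q=Q_0=0.8M/D\ge8\cdot10^6R$.
For an instruction $f\in[0,1)$, use
\[
F=f+1,\qquad\rho=F/Q,\qquad\eta_t=\fl(\rho).
\]
During loading, use the instruction $0$ and the targets $HQ$, with the current $Q$.
Executing $0$ leaves every offset unchanged, so the program starts with $|L|\le2$.

In at most $R$ steps, $Q$ decreases by at most $2R\le0.1Q_0$.
Hence $\rho\le1/R$.
By induction and Lemma~\ref{lem:program}, $|L|\le R$ before each step, so
\[
w=HQ+L\in[0.72M-R,\ 0.88M+R]\subseteq[0.7M,0.9M].
\]
The number $\fl(\eta_tw)$ arises from $\rho w$ by two roundings.
Therefore, for some $|e|\le0.9M(2/M+1/M^2)\le2$,
\begin{equation}\label{eq:two}
\fl(\eta_tw)=\rho(w+e)=FH+\rho(L+e).
\end{equation}
The subtraction in Equation~(\ref{eq:sgd}) is rounded to a nearest integer, and $w$ is an integer.
This is Equation~(\ref{eq:execute}) with $\nu=0$.
The denominator of $Q$ always divides $5D$, so the construction uses numbers of $O(b)$ bits.
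Lemma~\ref{lem:time} completes the proof.
\end{proof}

\subsection{Elastic Net with Decreasing Learning Rate}

An instruction fixes only the fractional part of $F$.
We can use the integer part to make the learning rates decrease.

\begin{theorem}\label{thm:decreasing}
Under SETH, SGD with strictly decreasing learning rates is $\mu$-hard
for $\mu=\min\{1,(\beta+2\sigma)/3\}$.
In particular, if $\beta\ge3-2\sigma$, bit-exact training requires time $d^{1-o(1)}$ per example.
\end{theorem}

\begin{proof}
We show that the overhead is $2$.
Repeat the previous construction, but at step $t\le R$ use
$F_t=f_t+4R-2t\in[2R,4R)$.
Now $Q_0\ge8\cdot10^6R^2$, and $Q$ decreases by at most $4R^2\le0.1Q_0$.
Hence $\rho_t\le1/(8R)$, and each step executes its instruction as before.

We have $F_t-F_{t+1}>1$, and step $t$ multiplies $Q$ by $1-\rho_t$.
Therefore
\[
\frac{\rho_{t+1}}{\rho_t}
=\frac{F_{t+1}}{F_t(1-\rho_t)}
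\le\frac{1-1/(4R)}{1-1/(8R)}
\le1-\frac1{8R}.
\]
Since $M>16R$, the rounded values also decrease strictly.
\end{proof}

\subsection{An Unconditional Bound}

An online data structure cannot achieve constant time even if SETH is false.
We use a theorem of Fredman and Saks \cite{fs}.
With memory cells of $\log^{O(1)}d$ bits, any deterministic structure that maintains $d$ bits
under flips and prefix-parity queries makes $\Omega(d\log d/\log\log d)$ cell probes
on some sequence of $d$ operations.

\begin{theorem}\label{thm:probe}
Let $2^b\ge32d^2$.
In this model, any deterministic structure that supports writing a weight, reading a weight,
and applying Equation~(\ref{eq:sgd}) to all $d$ weights
needs $\Omega(\log d/\log\log d)$ amortized probes per operation.
\end{theorem}

\begin{proof}
Let $d\ge3$, and write the values $m_j=0.75M+4dj\le0.9M$ for $j=1,\dots,d$.
To flip bit $i$, apply a step with $\gamma=\fl(1/(2\tau))$, where $\tau=m_i-2d$.
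As in Equation~(\ref{eq:two}), $\fl(\gamma w_j)=(w_j+e)/(2\tau)$ with $|e|\le2$.
While $w_j\in[m_j-d,m_j]$, this lies in $(0,\frac12)$ for $j<i$ and in $(\frac12,1)$ for $j\ge i$.
So the step subtracts $1$ from exactly the weights $j\ge i$,
and the range condition holds through $d$ flips.
The parity of $m_j-w_j$ answers the query for prefix $j$.
\end{proof}

\section{Lower Bounds for Forward Backward Splitting}

FoBoS and factored SGD round $1\pm\gamma$ first, which discards the low bits of the learning rate.
We compensate by keeping the weights in a narrow window,
where a very small rate moves them all by the same integer.

For factored SGD, the learning rate $i/M$ gives the rate $\rho_i=i/M$.
For FoBoS, the learning rate $2i/M$ gives $\rho_i=2i/(M+2i)$.
Call these rates \emph{available} when $i$ is a positive integer and $\rho_i\le0.01$.
A step with an available rate $\rho$ decreases each of our weights by an integer nearest to $\rho w$.
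The gap $\rho_{i+1}-\rho_i$ equals $1/M$ in the first case,
and $2(1-\rho_i)(1-\rho_{i+1})/M$ in the second.

For $A\in[0.7M,0.8M]$, consecutive values $\rho_iA$ therefore differ by a number
in $[0.7,0.8]$ or $[1.3,1.6]$.
Such a number is at distance at least $0.2$ from $\Z$.
So of any two consecutive values, one is at distance at least $0.1$ from $\Z+\frac12$.

\begin{theorem}\label{thm:fobos}
Under SETH, FoBoS and factored SGD are $\mu$-hard for $\mu=\min\{1,(\beta+2\sigma)/3\}$.
In particular, if $\beta\ge3-2\sigma$, bit-exact training requires time $d^{1-o(1)}$ per example.
\end{theorem}

\begin{proof}
We show that the overhead is $2$.
Start from $A=0.8M$ and $Q=100R$.
Load the targets $A+HQ$ with learning rate $1/(4M)$.
Then $\fl(1\pm\gamma)=1$, so regularization has no effect during loading.

For an instruction $f\in[0,1)$, put $F=f+1$.
Then $98R\le Q\le100R$ throughout, and $DQ^2/M\le10^{-3}$.
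Assume inductively that the earlier instructions have been executed
and that $A\in[0.7M,0.8M]$.
Every weight satisfies $|w-A|\le2DQ$.

Choose an available $\rho$ with $|\rho-F/Q|\le1/M$.
Then $1/(2Q)\le\rho\le3/Q\le1/R$, and
\begin{equation}\label{eq:frequency}
|\rho HQ-FH|\le1.1DQ/M\le\rho.
\end{equation}
Choose $\xi\in(0,1/\rho]$ so that $\nu_2=\rho(A-\xi)$ is an integer.
Of the first two available rates $\rho'$ with $\rho'A\ge\xi$,
choose one for which $\rho'A$ is at distance at least $0.1$ from $\Z+\frac12$.
Let $\nu_1$ be the integer nearest to $\rho'A$.
Since $\xi\le\rho'A\le\xi+3.2$ and $\xi\le2Q$,
we have $|\nu_1-\xi|\le4$ and $\rho'\le3Q/M$.

First take a step with rate $\rho'$.
Because $|\rho'(w-A)|\le6DQ^2/M<0.1$, every weight decreases by exactly $\nu_1$.
Then take a step with rate $\rho$.
By Equation~(\ref{eq:frequency}),
\begin{align*}
\rho(w-\nu_1)&=\nu_2+\rho(\xi-\nu_1)+\rho HQ+\rho L\\
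&=\nu_2+FH+\rho(L+e),\qquad|e|\le5.
\end{align*}
The two steps thus execute $f$ with $\nu=\nu_1+\nu_2$.

Finally, $0\le\nu\le3Q+3M/Q$.
Over at most $R$ instructions, $A$ decreases by at most $300R^2+3M/98<0.1M$,
which closes the induction.
All choices take $\Ot(1)$ time per instruction, so Lemma~\ref{lem:time} applies.
\end{proof}

\section{Discussion}

Over the real numbers, $\ell_1$ and $\ell_2^2$ regularization are equally easy to delay.
With rounding, the first remains easy, while under SETH the second can remove
all of the polynomial benefit of sparsity.
For the dataset in \cite{lipton}, with $d=260{,}941$ and $p\approx88$,
the thresholds $\log_2(d^2/p)$ and $\log_2(d^3/p^2)$ are about $30$ and $41$ bits.
Double precision has $53$.
These figures indicate scale only, since our bounds are asymptotic and concern the worst case.

The results also limit how closely a fast method can track dense training.
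On our hard instances, each step differs by $O(1)$ ulps from a real contraction.
The closed forms of \cite{lipton}, evaluated accurately,
are therefore within $O(T)$ ulps of the dense weights, and $T\le d^{\mu-\sigma}$.
Taking $\theta$ close to $\mu-\sigma$ shows that, under SETH,
no method with cost $p\,d^{o(1)}$ per example improves this to $T^{1-\zeta}$ ulps
for any fixed $\zeta>0$.

Two questions remain open.
For decreasing learning rates, factored SGD and FoBoS, when $p<2^b<d^3/p^2$,
there is a gap between the lower bound $(p^22^b)^{1/3}$ and Theorem~\ref{thm:upper}.
Also, our reductions encode the formula in the learning rates.
They apply to methods that accept a general schedule, as those of \cite{lipton} do,
and leave open the cost for a single schedule such as $\eta_t=1/t$.

\end{document}
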